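# Regression with random design: a short proof of the minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chesneau (2006) found the minimax $\mathbb L^p$ rate, $1\le p<\infty$, over uniformly bounded Besov balls $B^s_{\pi,r}$ with $\pi\ge p$, in Gaussian regression with a known design density $g$ such that $1/g\in\mathbb L^{\max(p,2)-1}$. We give a short, self-contained proof that uses no wavelets, no Rosenthal inequality, no packing and no Fano lemma. It needs only $1/g\in\mathbb L^{\max(p/2,1)}$. The same lemmas also give Chesneau's bounds for $\pi<p$, when $g$ is bounded away from zero and $s>1/\pi$.

**Key Words:** Random design, minimax rate, Besov spaces, Steklov means.

**AMS subject classification:** 62G08, 62G20.

## 1 Motivation

Consider $n$ independent observations $(X_i,Y_i)$ from the model

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ have a known density $g$ on $[0,1]$, and the $\xi_i$ are standard Gaussian and independent of the design. For $1\le p<\infty$, the minimax risk over a class $\mathcal F$ is

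$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\int_0^1|\hat f-f|^p .$$

The main theorem of Chesneau (2006, Theorem 3.1) says that $\mathcal R_n\asymp n^{-sp/(2s+1)}$ over uniformly bounded Besov balls $B^s_{\pi,r}$ with $\pi\ge p$, provided that

$$1/g\in\mathbb L^{\max(p,2)-1}([0,1]). \tag{1.2}$$

Its proof uses wavelets on the interval, the wavelet description of Besov spaces, Rosenthal's inequality, the Varshamov–Gilbert bound and Fano's lemma. His companion result for $\pi<p$ (Theorem 3.2 there) also uses unconditionality, Temlyakov's property, and the inequalities of Bernstein and Hoeffding.

Antoniadis et al. (2011) study densities with finitely many zeros under the $\mathbb L^2$ risk, again with wavelets. Proofs without wavelets are known in other models. Lepski et al. (1997) use kernels in white noise, and DeVore et al. (2025) use piecewise polynomials on a regular grid. These two settings do not involve the unbounded weights $1/g(X_i)$, which are the difficulty under (1.2).

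We prove both of Chesneau's theorems. The only tools taken for granted are Taylor's formula and the inequalities of Hölder, Minkowski and Young. The simplification has two sources.

* **The weights are passed through a sine.** Taylor's formula then bounds an exponential moment of the error in terms of the second moment of the weights (Lemma 3.1). This replaces all the moment and concentration inequalities above and treats every $p$ at once. It also weakens (1.2) when $p>2$, because the exponent $p-1$ came from the $p$-th moment of the raw weights.
* **One comparison gives all the lower bounds.** We compare a sum of $k-1$ bumps with a sum of $k$ bumps and take an average. Two choices of $k$ give the two rates.

We smooth with Steklov means. Their error is by construction an average of the differences that define the Besov ball, so no characterization theorem is needed.

These devices have precedents. Lemma 3.1 follows the influence-function method of Catoni (2012). Importance weights were truncated by Ionides (2008), and smoothly transformed by Metelli et al. (2021) to obtain sub-Gaussian deviations. Nguyen et al. (2026) discard low-density observations in an inverse-density kernel estimator. The lower bound is a form, with unequal weights, of the method of Assouad (1983), and is close to the coordinatewise bounds of Donoho and Johnstone (1994) and Butucea et al. (2018). Steklov means are classical (DeVore and Lorentz, 1993), and similar kernels appear in Kerkyacharian et al. (2001). For $\pi<p$ we borrow the level-dependent thresholds of Delyon and Juditsky (1996), the shrinkage property of soft thresholding (Donoho, 1995), and a difference-of-squares factorization as in Rychkov (1999). Our contribution is the short proof obtained by adapting and combining them.

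Section 2 introduces the Steklov means and the Besov balls. Section 3 states and proves the theorems. Section 4 proves the lemmas and a proposition on the hypotheses.

## 2 Steklov means and function spaces

Functions on $[0,1]$, including $1/g$, are extended by zero. We write $\|\cdot\|_{q,E}$ for the norm of $\mathbb L^q(E)$ and omit $E$ when it is $\mathbb R$. Set $I=[0,\frac12]$ and $I'=[0,\frac34]$.

Fix $s>0$, an integer $N>s$, and $1\le\pi,r\le\infty$. Positive constants $c,C$ may depend on $p$, $g$ and the parameters of the function class, but not on $n$ or $f$. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.1 Steklov means and their properties in $\mathbb L^p$ norms

The differences and the modulus of smoothness of $f$ are

$$\Delta_u^Nf(x)=\sum_{i=0}^N(-1)^i\binom Ni f(x+iu),\qquad \rho(t)=\sup_{0<u\le t}\|\Delta^N_uf\|_{\pi,[0,1-Nu]}.$$

**Definition 2.1 (Steklov means).** *Put $K=\sum_{i=1}^N(-1)^{i+1}\binom Ni\, i^{-1}1_{[0,i]}$ and $K_h=h^{-1}K(\cdot/h)$, and let*

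$$T_hf(x)=\int K_h(y-x)f(y)\,dy .$$

The kernel $K$ is bounded, is supported in $[0,N]$, and has integral one.

**Lemma 2.1.** *If $0<h\le 1/(4N)$, then $\|f-T_hf\|_{\pi,I'}\le\rho(h)$.*

The next lemma concerns $T_h^2=T_h\circ T_h$. It is needed only when $\pi<p$.

**Lemma 2.2.** *If $0<h\le1/(4N)$ and $q\ge\pi$, then*

$$\|f-T_h^2f\|_{\pi,I}\le C\rho(h),\qquad \|T_{h/2}^2f-T_h^2f\|_{q,I}\le Ch^{1/q-1/\pi}\rho(h).$$

### 2.2 Function spaces

**Definition 2.2 (Besov balls).** *Let $|f|_{s,\pi,r}$ be the norm of $t^{-s}\rho(t)$ in $\mathbb L^r((0,1),dt/t)$. For $L,M>0$, set*

$$B^s_{\pi,r}(L)=\{f\in\mathbb L^\pi([0,1]):|f|_{s,\pi,r}\le L\},\qquad \mathcal F=\{f\in B^s_{\pi,r}(L):\|f\|_\infty\le M\}.$$

**Lemma 2.3.** *Let $f\in B^s_{\pi,r}(L)$, $0<h\le\frac12$ and $h_j=2^{-j}h$. The sequence $\beta_j=h_j^{-s}\rho(h_j)$, $j\ge0$, has $\ell^r$ norm at most $C$. In particular, $\rho(h)\le Ch^s$.*

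Fix a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$, with $0\le\varphi\le1$. The *bump of height $a$* on an interval $[x_0,x_0+\ell]\subset[0,1]$ is $a\varphi((\cdot-x_0)/\ell)$.

**Lemma 2.4.** *If $f$ is a sum of at most $k$ bumps of height $a$ on nonoverlapping intervals of length $\ell$, then*

$$\|f\|_\pi+|f|_{s,\pi,r}\le Ca(k\ell)^{1/\pi}\ell^{-s}.$$

## 3 Minimax study over Besov balls

We work in the model (1.1), with the class $\mathcal F$ of Definition 2.2. Chesneau also assumes that $f$ is bounded, and his constants depend on $\|f\|_\infty$. We have made the bound $M$ explicit, because Proposition 3.1(ii) shows that the main theorem is false without a common bound.

Put

$$\alpha_1=\frac s{2s+1},\qquad \alpha_2=\frac{s-1/\pi+1/p}{2s+1-2/\pi},\qquad \epsilon=\pi s+\frac{\pi-p}2 ,$$

where the last two are used only under the hypotheses of Theorem 3.2.

**Theorem 3.1.** *Let $1\le p<\infty$, $p\le\pi\le\infty$, $s>0$ and $1\le r\le\infty$. If*

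$$1/g\in\mathbb L^{\max(p/2,1)}([0,1]), \tag{3.1}$$

*then $\mathcal R_n(\mathcal F)\asymp n^{-\alpha_1p}$ for all large $n$.*

Condition (3.1) coincides with (1.2) when $p\le2$ and is weaker when $p>2$.

**Theorem 3.2.** *Let $1\le\pi<p<\infty$, $s>1/\pi$ and $1\le r\le\infty$, and let $g$ be bounded away from zero. For all large $n$,*

$$\mathcal R_n(\mathcal F)\asymp n^{-\alpha_1p}\quad\text{if }\epsilon>0,\qquad \mathcal R_n(\mathcal F)\asymp\Big(\frac{\ln n}n\Big)^{\alpha_2p}\quad\text{if }\epsilon<0,$$

*and, if $\epsilon=0$,*

$$c\Big(\frac{\ln n}n\Big)^{\alpha_2p}\le\mathcal R_n(\mathcal F)\le C\Big(\frac{\ln n}n\Big)^{\alpha_2p}(\ln n)^{p-\pi/r}.$$

Chesneau obtains these bounds, with the same logarithmic gap at $\epsilon=0$, for $s>1/\pi+1/2$.

**Proposition 3.1.** *Let $g(x)=(\nu+1)x^\nu$ and $\pi=p$.*

*(i) If $s\ge1/p$ and $\nu>2/p$, then $n^{\alpha_1p}\mathcal R_n(\mathcal F)\to\infty$. Hence, for $p\ge2$, Theorem 3.1 becomes false if the exponent in (3.1) is lowered.*

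*(ii) If $p=2$ and $2s<\nu<1$, then (1.2) holds but $n^{2\alpha_1}\mathcal R_n(B^s_{2,r}(L)\cap\mathbb L^\infty)\to\infty$.*

The example in (i) is Chesneau's. The proofs of the theorems do not use this proposition.

### 3.1 Proofs of Theorem 3.1 and Theorem 3.2

The reflection $x\mapsto1-x$ preserves $\mathcal F$ and the hypotheses on $g$. For the upper bounds it is therefore enough to estimate $f$ on $I$. Take

$$h=n^{-1/(2s+1)},\qquad\text{so that}\qquad h^s=(nh)^{-1/2}=n^{-\alpha_1},$$

with $n$ so large that $h\le1/(4N)$. For a bounded function $w$ on $[0,1]$ and $\tau>0$, we estimate $\int wf$ by

$$\hat\theta(w,\tau)=\tau\sum_{i=1}^nY_i\,\sin\Big(\frac{w(X_i)}{n\tau\,g(X_i)}\Big).$$

**Lemma 3.1 (Exponential moment).** *Suppose that $g>0$ almost everywhere, $\|f\|_\infty\le M$ and $\sigma^2=\frac1n\int_0^1 w^2/g<\infty$. There is a constant $A$, depending only on $M$, such that for every $\tau>0$,*

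$$\mathbb E_f\exp\Big(\frac1\tau\Big|\hat\theta(w,\tau)-\int wf\Big|\Big)\le2\exp(A\sigma^2/\tau^2).$$

**Proof of Theorem 3.1.** *Proof of the upper bound.* For $x\in I$, the function $K_h(\cdot-x)$ is supported in $[0,1]$. Define

$$\sigma^2(x)=\frac1n\int_0^{Nh}\frac{K_h^2(y)}{g(x+y)}\,dy\in(0,\infty),\qquad \hat f(x)=\hat\theta\big(K_h(\cdot-x),\sigma(x)\big).$$

Since $u^p\le Ce^u$ for $u\ge0$, Lemma 3.1 gives $\mathbb E_f|\hat f(x)-T_hf(x)|^p\le C\sigma(x)^p$. Integrate over $I$ and put $q=\max(p/2,1)$. Hölder's inequality and Minkowski's integral inequality yield

$$\mathbb E_f\|\hat f-T_hf\|_{p,I}^p\le C\|\sigma^2\|_{q,I}^{p/2}\le C\Big(\frac{\|K_h\|_2^2\,\|1/g\|_q}n\Big)^{p/2}\le C(nh)^{-p/2}.$$

As $p\le\pi$, Lemmas 2.1 and 2.3 give $\|T_hf-f\|_{p,I}^p\le Ch^{sp}$. Both bounds are of order $n^{-\alpha_1p}$.

*Proof of the lower bound.* This part works for every density $g$ and every $\pi$.

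**Lemma 3.2 (Two points with unequal weights).** *Let $f$ be bounded, let $b$ vanish outside an interval $Q\subset[0,1]$, and let $1\le k\le m$. If $|b|\le1$ and $2n\int b^2g\le\ln(2m/k)$, then every estimator $\hat f$ satisfies*

$$m\,\mathbb E_f\|\hat f-f\|_{p,Q}^p+k\,\mathbb E_{f+b}\|\hat f-f-b\|_{p,Q}^p\ge2^{-p}k\|b\|_p^p .$$

Let $1\le k\le m$ be integers, and cut $[0,1]$ into $4m$ equal intervals. Since $\int g=1$, we can choose $2m$ of them, $Q_1,\dots,Q_{2m}$, with $\int_{Q_i}g\le1/(2m)$. Let $b_i$ be the bump on $Q_i$ of height

$$a=c_0\min\Big\{1,\ m^{-s}(m/k)^{1/\pi},\ \sqrt{(m/n)\ln(2m/k)}\Big\}.$$

By Lemma 2.4, a small constant $c_0\le\min(1,M)$, independent of $k$ and $m$, ensures that $f_S=\sum_{i\in S}b_i$ lies in $\mathcal F$ whenever $|S|\le k$. Moreover $2n\int b_i^2g\le na^2/m\le\ln(2m/k)$.

Let $\hat f$ have maximal risk $R$ over $\mathcal F$, and put $e(S,i)=\mathbb E_{f_S}\|\hat f-f_S\|^p_{p,Q_i}$. Then $\sum_ie(S,i)\le R$ for $|S|\le k$. If $|S|=k-1$ and $i\notin S$, Lemma 3.2 gives

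$$m\,e(S,i)+k\,e(S\cup\{i\},i)\ge c\,a^pk/m .$$

Average this over all such pairs $(S,i)$. Given $S$, the index $i$ is uniform on $2m-k+1\ge m$ values, so the first term has mean at most $R$. Given $S\cup\{i\}$, it is uniform on $k$ values, so the second term also has mean at most $R$. Therefore

$$\mathcal R_n(\mathcal F)\ge c\,a^pk/m. \tag{3.2}$$

The choice $k=m=\lceil1/h\rceil$ gives $a\asymp n^{-\alpha_1}$, which proves the theorem. □

**Proof of Theorem 3.2.** Introduce a second scale,

$$H=\Big(\frac{\ln n}n\Big)^{1/(2s+1-2/\pi)},\qquad\text{so that}\qquad H^{s-1/\pi+1/p}=\Big(\frac{\ln n}n\Big)^{\alpha_2}.$$

*Proof of the upper bound.* Let $h_j=2^{-j}h$, and let $J$ be the least integer with $h_J\le H$. Then $h_J\asymp H$ and, for large $n$, $2\le J\le C\ln n$. Put

$$d_1=T_{h_1}^2f,\qquad d_j=T_{h_j}^2f-T_{h_{j-1}}^2f\quad(j\ge2).$$

By Lemmas 2.2 and 2.3, $f=\sum_{j\ge1}d_j$ in $\mathbb L^\pi(I)$, and

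$$\|d_j\|_{\pi,I}\le C\beta_{j-1}h_j^s\quad(j\ge2),\qquad \sum_{j>J}\|d_j\|_{p,I}\le CH^{s-1/\pi+1/p}. \tag{3.3}$$

The kernel of $T_h^2$ is $h^{-1}(K*K)(\cdot/h)$. So for $x\in I$ we have $d_j(x)=\int w_{j,x}f$, where $w_{j,x}$ is bounded by $C/h_j$ and supported in $[x,x+2Nh_{j-1}]\subset[0,1]$. Since $g$ is bounded away from zero, $\frac1n\int w_{j,x}^2/g\le C/(nh_j)$.

Set $\tau_j=(jnh_j)^{-1/2}$, $\hat d_j(x)=\hat\theta(w_{j,x},\tau_j)$ and $z_j=\hat d_j-d_j$. Lemma 3.1 gives $\mathbb E_fe^{|z_j(x)|/\tau_j}\le2e^{\kappa j}$, where $\kappa$ depends only on $M$, $N$ and $g$. With $\lambda_j=(\kappa+p)j\tau_j$, it follows that

$$\mathbb E_f(|z_j(x)|-\lambda_j)_+^p\le C\tau_j^p\,\mathbb E_fe^{(|z_j(x)|-\lambda_j)/\tau_j}\le C(\tau_je^{-j})^p. \tag{3.4}$$

Let $\eta_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+$, and define

$$\hat f(x)=\sum_{j=1}^J\eta_{\lambda_j}(\hat d_j(x)).$$

If $|z|\le\lambda$, then $\eta_\lambda(d+z)$ lies between $0$ and $d$, and within $2\lambda$ of $d$. As $\eta_\lambda$ is 1-Lipschitz, for all real $d$ and $z$ we get

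$$|\eta_\lambda(d+z)-d|\le\min(|d|,2\lambda)+(|z|-\lambda)_+ .$$

Bound the minimum by $2\lambda_1$ at level $1$, and by $(2\lambda_j)^{1-\pi/p}|d_j|^{\pi/p}$ at the other levels. Note that $\lambda_j\asymp\sqrt{j/(nh_j)}$, and that $\lambda_1+\sum_j\tau_je^{-j}\le Cn^{-\alpha_1}$ because $\sqrt2<e$. Put $\gamma=(p-\pi)/(2p)$, so that $s\pi/p-\gamma=\epsilon/p$. Minkowski's inequality, (3.3) and (3.4) give

$$\big(\mathbb E_f\|\hat f-f\|_{p,I}^p\big)^{1/p}\le C\Big(n^{-\alpha_1}+\Big(\frac{\ln n}n\Big)^{\alpha_2}+\Sigma\Big),\qquad \Sigma=\sum_{j=2}^J\Big(\frac jn\Big)^\gamma h_j^{\epsilon/p}\beta_{j-1}^{\pi/p}.$$

Since

$$\alpha_2-\alpha_1=\frac{2\epsilon}{p\pi(2s+1)(2s+1-2/\pi)},$$

the first two terms obey the claimed bounds. It remains to bound $\Sigma$.

If $\epsilon>0$, we use $n^{-1}=h^{2s+1}$ and the boundedness of $(\beta_j)$:

$$\Sigma\le Cn^{-\gamma}h^{\epsilon/p}\sum_{j\ge2}j^\gamma2^{-j\epsilon/p}\le Ch^{(2s+1)\gamma+\epsilon/p}=Ch^s=Cn^{-\alpha_1}.$$

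If $\epsilon\le0$, we use $j\le C\ln n$ and $(\ln n/n)^\gamma H^{\epsilon/p}=H^{s-1/\pi+1/p}$:

$$\Sigma\le C\Big(\frac{\ln n}n\Big)^{\alpha_2}\sum_{j=2}^J2^{(J-j)\epsilon/p}\beta_{j-1}^{\pi/p}.$$

The last sum is bounded when $\epsilon<0$. When $\epsilon=0$ it is at most $CJ^{1-\pi/(pr)}$, by Hölder's inequality and Lemma 2.3. Taking $p$-th powers gives the three upper bounds.

*Proof of the lower bound.* The bound $cn^{-\alpha_1p}$ was proved above for every $\pi$. Now take $k=1$ and $m=\lceil1/H\rceil$ in (3.2). Then $\ln(2m)\asymp\ln n$ and $a\asymp H^{s-1/\pi}$, so

$$\mathcal R_n(\mathcal F)\ge cH^{(s-1/\pi)p+1}=c\,(\ln n/n)^{\alpha_2p}.\qquad\square$$

**Remark 3.1.** *The results also hold if the ball is defined by the full norm $\|f\|_\pi+|f|_{s,\pi,r}$, or by any equivalent norm such as a wavelet norm. Indeed, the upper bounds use only the seminorm and $M$, while Lemma 2.4 controls the full norm.*

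## 4 Appendix: proofs of the technical Lemmas and of the Proposition

**Proof of Lemma 2.1.** For $i\ge1$ we have $\frac1h\int_0^hf(x+iu)\,du=\frac1{ih}\int_0^{ih}f(x+y)\,dy$. Hence

$$f(x)-T_hf(x)=\frac1h\int_0^h\Delta^N_uf(x)\,du .$$

Apply Minkowski's integral inequality, noting that $I'\subset[0,1-Nu]$ for $u\le h$. □

**Proof of Lemma 2.2.** The values of $T_hv$ on $I$ depend only on those of $v$ on $I'$. Young's convolution inequality therefore gives

$$\|T_hv\|_{q,I}\le Ch^{1/q-1/\pi}\|v\|_{\pi,I'},$$

and the same holds for $T_{h/2}$. Convolutions on $\mathbb R$ commute, so

$$f-T_h^2f=(1+T_h)(f-T_hf),\qquad T_{h/2}^2f-T_h^2f=(T_{h/2}+T_h)(T_{h/2}f-T_hf).$$

By Lemma 2.1, both $f-T_hf$ and $T_{h/2}f-T_hf$ have norm at most $2\rho(h)$ in $\mathbb L^\pi(I')$. □

**Proof of Lemma 2.3.** Since $\rho$ is nondecreasing, $t^{-s}\rho(t)\ge2^{-s}\beta_j$ on $(h_j,2h_j)$. These are disjoint subintervals of $(0,1)$, each of measure $\ln2$ for $dt/t$. □

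**Proof of Lemma 2.4.** The bumps have disjoint supports, so $\|f\|_\pi\le a(k\ell)^{1/\pi}$ and $\|f^{(N)}\|_\pi\le Ca(k\ell)^{1/\pi}\ell^{-N}$. Thus

$$\rho(t)\le\min\big(2^N\|f\|_\pi,\ t^N\|f^{(N)}\|_\pi\big)\le Ca(k\ell)^{1/\pi}\min\big(1,(t/\ell)^N\big).$$

As $0<s<N$, the norm of $t^{-s}\min(1,(t/\ell)^N)$ in $\mathbb L^r((0,\infty),dt/t)$ is $C\ell^{-s}$. Finally, $\ell^{-s}\ge1$. □

**Proof of Lemma 3.1.** For $|y|\le M$ and a standard Gaussian variable $\xi$, let

$$F_y(u)=\mathbb E\,e^{(y+\xi)\sin u}=\exp\big(y\sin u+\tfrac12\sin^2u\big).$$

Then $F_y(0)=1$ and $F_y'(0)=y$, and $|F_y''|$ is bounded on $\mathbb R$ by a constant $2A$ that depends only on $M$. By Taylor's formula, $F_y(u)\le1+yu+Au^2$ for every real $u$.

Put $u=w/(n\tau g)$ and $\theta=\int wf$. By independence,

$$\mathbb E_f\,e^{\hat\theta(w,\tau)/\tau}\le\Big(1+\int fug+A\int u^2g\Big)^n=\Big(1+\frac\theta{n\tau}+\frac{A\sigma^2}{n\tau^2}\Big)^n\le\exp\Big(\frac\theta\tau+\frac{A\sigma^2}{\tau^2}\Big).$$

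Replacing $w$ by $-w$ changes the signs of both $\hat\theta$ and $\theta$. We conclude with $e^{|z|}\le e^z+e^{-z}$. □

**Proof of Lemma 3.2.** Under $\mathbb P_f$, the likelihood ratio of $\mathbb P_{f+b}$ to $\mathbb P_f$ is

$$\Lambda=\prod_{i=1}^n\exp\big(b(X_i)\xi_i-\tfrac12b(X_i)^2\big).$$

We have $\mathbb E_f\Lambda=1$. Since $e^v\le1+2v$ on $[0,1]$,

$$\mathbb E_f\Lambda^2=\Big(\int e^{b^2}g\Big)^n\le\exp\Big(2n\int b^2g\Big)\le\frac{2m}k .$$

The losses $U=\|\hat f-f\|_{p,Q}^p$ and $V=\|\hat f-f-b\|_{p,Q}^p$ satisfy $U+V\ge2^{1-p}\|b\|_p^p$. The quantity to be bounded is therefore

$$\mathbb E_f(mU+k\Lambda V)\ge2^{1-p}\|b\|_p^p\;\mathbb E_f\min(m,k\Lambda).$$

Finally, the inequality $\min(m,z)\ge z-z^2/(4m)$ gives

$$\mathbb E_f\min(m,k\Lambda)\ge k-\frac{k^2}{4m}\cdot\frac{2m}k=\frac k2.\qquad\square$$

**Proof of Proposition 3.1.** Let $b$ be the bump of height $c_0\ell^{s-1/p}$ on $[0,\ell]$. For small $c_0$ it belongs to $B^s_{p,r}(L)$, by Lemma 2.4, and $\|b\|_p^p\asymp\ell^{sp}$. In each case we choose $\ell$ with $\ell\,n^{1/(2s+1)}\to\infty$ and show that the minimax risk over $\{0,b\}$ is at least $c\ell^{sp}$.

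(i) Take $\ell=n^{-1/(2s+1+\nu-2/p)}$. For small $c_0$ we have $|b|\le\min(1,M)$ and

$$2n\int b^2g\le2nc_0^2\,\ell^{2s-2/p}\ell^{\nu+1}=2c_0^2\le\ln2 .$$

Apply Lemma 3.2 with $f=0$ and $k=m=1$. For the last assertion, given $0<q<p/2$, choose $2/p<\nu<1/q$. Then $1/g\in\mathbb L^q$.

(ii) Since $\nu<1$, the function $1/g$ is integrable. Take $\ell=n^{-1/(1+\nu)}$ and $n\ge2$. With probability $(1-1/n)^n\ge\frac14$, no design point falls in $[0,\ell]$. On this event the functions $0$ and $b$ produce the same observations. The two risks of any estimator therefore sum to at least $\frac18\|b\|_2^2\ge c\ell^{2s}$. □
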